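# On the biconjugate of a finite maximum of convex functions with prescribed domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ and $g$ be proper convex lower semicontinuous functions on a Banach space $E$, with intersecting domains. Fitzpatrick and Simons proved that $(f\vee g)^{**}=f^{**}\vee g^{**}$ on $E^{**}$ if the cone generated by $\operatorname{dom}f-\operatorname{dom}g$ is a closed subspace. We show that it is enough for this cone to be the range of a bounded operator, defined on a Banach space, whose second adjoint is injective. If $f^{**}$ and $g^{**}$ are both finite at some point outside $E$, this condition is also necessary for the formula to hold for all pairs with the same domains. If there is no such point, the formula for $f$ and $g$ is trivial. The results are proved for any finite number of functions, and for sums as well as maxima.

## Introduction

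Throughout, $E$ is a real Banach space, regarded as a subspace of its bidual $E^{**}$. For $S\subset E$, we denote by $\widetilde S$ the weak\* closure of $S$ in $E^{**}$ and by $I_S$ the indicator function of $S$, and we put $\operatorname{cone}S:=\bigcup_{\lambda>0}\lambda S$. If $S$ is closed and convex then $\widetilde S\cap E=S$.

As in [7], $\mathcal{PCLSC}(E)$ is the class of convex lower semicontinuous functions $f\colon E\to\mathbb R\cup\{\infty\}$ whose domain $\operatorname{dom}f:=\{x: f(x)<\infty\}$ is nonempty. The conjugate $f^*$ is defined on $E^*$, and the biconjugate $f^{**}:=(f^*)^*$ is defined on all of $E^{**}$. The symbol $\vee$ denotes the pointwise maximum.

Fix $m\ge2$. A *family* will mean an $m$-tuple $(f_1,\dots,f_m)$ of elements of $\mathcal{PCLSC}(E)$ whose domains have a common point. We study the formulae

$$(f_1\vee\dots\vee f_m)^{**}=f_1^{**}\vee\dots\vee f_m^{**}\quad\text{on }E^{**}\tag{0.1}$$

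and

$$(f_1+\dots+f_m)^{**}=f_1^{**}+\dots+f_m^{**}\quad\text{on }E^{**}.\tag{0.2}$$

For $m=2$, Fitzpatrick and Simons [7, Theorem 6] established (0.1) under the condition of Attouch and Brézis [2],

$$\operatorname{cone}(\operatorname{dom}f_1-\operatorname{dom}f_2)\ \text{ is a closed subspace of }E.\tag{$\mathcal{AB}$}$$

They also showed, by an example in $c_0$, that some hypothesis is needed. Boţ and Wanka [4] recovered the theorem from a description of the epigraph of $(f_1\vee f_2)^*$. Zălinescu [14] gave a shorter proof and treated other operations in normed spaces. Boţ and Grad [3] obtained further regularity conditions, including one for infinite suprema. Recently, Correa, Hantoute and López [5] computed the biconjugate of a countable supremum under a continuity hypothesis.

For a single pair, [7, Theorem 12] shows that (0.1) is equivalent to a formula for $(f_1\vee f_2)^*$. That criterion, like closedness conditions on the epigraphs of the conjugates, depends on the values of the functions, whereas $(\mathcal{AB})$ depends only on their domains. Our question is how far $(\mathcal{AB})$ can be weakened while remaining a condition on the domains. Ernst and Théra [6] considered a question of this kind for the exact inf-convolution formula for the first conjugate, and found the classical internal point condition to be necessary in a suitable sense. For biconjugates, we shall see that the cone need not be closed.

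Put $Y:=E^{m-1}$ and define $L\colon E^m\to Y$ by

$$L(x^1,\dots,x^m):=(x^1-x^m,\dots,x^{m-1}-x^m).$$

The *cone of differences* of a family is the convex cone

$$K:=\operatorname{cone}L(\operatorname{dom}f_1\times\dots\times\operatorname{dom}f_m).$$

For $m=2$, this is the cone in $(\mathcal{AB})$. Our qualification is:

$$\begin{gathered}\text{there exist a Banach space $Z$ and a bounded linear map $T\colon Z\to Y$}\\ \text{such that $T(Z)=K$ and $T^{**}$ is injective.}\end{gathered}\tag{$\mathcal Q$}$$

If $K$ is a closed subspace, then $(\mathcal Q)$ holds with $T$ the inclusion. In Theorem 5 we prove that $(\mathcal Q)$ implies (0.1) and (0.2).

To state the converse, call a family *degenerate* if

$$\operatorname{dom}f_1^{**}\cap\dots\cap\operatorname{dom}f_m^{**}\subset E.$$

For such a family there is nothing to prove. Indeed, in (0.1) and (0.2) the two sides always agree on $E$, and "$\ge$" always holds on $E^{**}$; in the degenerate case the right sides are infinite outside $E$. In a reflexive space every family is degenerate. Our main result, Theorem 10, says:

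> *A nondegenerate family satisfies $(\mathcal Q)$ if, and only if, (0.1) holds for every family with the same domains. The same is true with (0.2) in place of (0.1).*

Thus, for nondegenerate families, every condition on the domains that guarantees (0.1) implies $(\mathcal Q)$. For closed domains, Corollary 11 turns this into a criterion that involves only the sets and needs no nondegeneracy assumption.

Remark 7 shows that every nonreflexive Banach space carries a nondegenerate pair that satisfies $(\mathcal Q)$ but not $(\mathcal{AB})$. Remark 12 gives two similar domains in $c_0$, one of which guarantees (0.1) while the other does not. Remark 13 shows that the exact formulae for first conjugates can fail under $(\mathcal Q)$. For this reason our proofs work directly in $E$ and $E^{**}$.

We shall use the following standard form of the Fenchel–Moreau theorem. It comes from applying [13, Section 2.3] to $E$ and to $E^{**}$ with its weak\* topology; see also [5, (5)].

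**Theorem 1.** *Let $f\in\mathcal{PCLSC}(E)$. Then $f^*$ and $f^{**}$ are proper, $f^{**}=f$ on $E$, and the epigraph of $f^{**}$ is the weak\* closure in $E^{**}\times\mathbb R$ of the epigraph of $f$.*

This justifies the inequality "$\ge$" mentioned above: the right sides of (0.1) and (0.2) are weak\* lower semicontinuous extensions of $\bigvee_i f_i$ and $\sum_i f_i$, respectively.

## The cone of differences

Translating all the functions by the same vector affects neither $K$, nor degeneracy, nor the validity of (0.1) and (0.2). In the proofs we may therefore assume that $0\in\bigcap_i\operatorname{dom}f_i$, and we assume this throughout the present section. Put $r_0:=\max\{0,f_1(0),\dots,f_m(0)\}$. For $r>r_0$, write

$$P_i=P_i(r):=\{x\in E:\ \|x\|\le r,\ f_i(x)\le r\},\qquad P:=P_1\times\dots\times P_m,\qquad U:=L(P).$$

Each $P_i$ is closed, bounded and convex, and contains $0$.

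A norm on a subspace of $Y$ will be called *admissible* if it is complete and makes the inclusion into $Y$ continuous. The next lemma is a standard convex series argument; compare Jameson [9].

**Lemma 2.** *Let $r>r_0$.*

(a) *$P_i\subset\operatorname{dom}f_i\subset\operatorname{cone}P_i$ for each $i$, and*
$$K=\operatorname{cone}U=L(\operatorname{cone}P_1\times\dots\times\operatorname{cone}P_m).$$

(b) *If $K$ is a subspace, then it has an admissible norm, unique up to equivalence. For this norm, $U$ is a bounded neighborhood of $0$ in $K$.*

*Proof.* (a) If $x\in\operatorname{dom}f_i$ and $t>0$ is small, then $\|tx\|\le r$ and $f_i(tx)\le tf_i(x)+(1-t)f_i(0)<r$. This gives the inclusions. The equalities follow because $\operatorname{cone}P=\prod_i\operatorname{cone}P_i$.

(b) Let $V$ be either $U\cap(-U)$ or $U-U$. Then $V$ is convex, symmetric and bounded in $Y$, and by (a) it is an absorbing subset of $K$. Its gauge $\|\cdot\|_V$ is therefore a norm on $K$ for which the inclusion into $Y$ is continuous.

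If $p_n\in P$, $\lambda_n\ge0$ and $\sum_n\lambda_n\le1$, then $\sum_n\lambda_np_n\in P$. This property passes to $U$, and then to $V$, with the series converging in $Y$. Now suppose that $\sum_n\|u_n\|_V<\infty$, and choose a summable sequence $\lambda_n>\|u_n\|_V$. Then $\sum_nu_n$ converges in $Y$ to some $u$, and

$$u-\sum_{n<N}u_n\in\Big(\sum_{n\ge N}\lambda_n\Big)V\qquad(N\ge1).$$

Hence $u\in K$ and the series converges for $\|\cdot\|_V$. So both gauges are admissible norms.

Any two admissible norms on $K$ are equivalent by the closed graph theorem. The last assertion now follows from $U\cap(-U)\subset U\subset U-U$. ▌

When $K$ is a subspace, we give it an admissible norm and write $J\colon K\to Y$ for the inclusion. The following equivalences are of a kind familiar from the work of Kalton and Wilansky [10] on Tauberian operators and their property (N).

**Lemma 3.** *Suppose that $K$ is a subspace and $r>r_0$. The following are equivalent.*

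(a) *$(\mathcal Q)$ holds.*

(b) *$J^*(Y^*)$ is norm dense in $K^*$.*

(c) *Every sequence in $U$ that tends to $0$ in the norm of $Y$ tends to $0$ weakly in $K$.*

*Proof.* An operator $T$ as in $(\mathcal Q)$ is injective, so it transports the norm of $Z$ to an admissible norm on $K$. By Lemma 2(b), $(\mathcal Q)$ is thus equivalent to the injectivity of $J^{**}$. By the Hahn–Banach theorem, this is equivalent to (b). Since $U$ is bounded in $K$, (b) implies (c).

Suppose, finally, that $J^{**}\zeta=0$ with $\zeta\ne0$. By Goldstine's theorem and Lemma 2(b), we can scale $\zeta$ so that it lies in the weak\* closure of $U$ in $K^{**}$. Choose $\psi\in K^*$ with $\langle\psi,\zeta\rangle>1$. Then $\zeta$ lies in the weak\* closure of the convex set $\{u\in U:\psi(u)>1\}$. Applying $J^{**}$, we see that $0$ lies in the weak closure of this set in $Y$, and hence in its norm closure in $Y$. So (c) fails. ▌

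## The biconjugate of a maximum

We begin with a known bounded version of Theorem 1, whose short proof we include.

**Lemma 4.** *Let $f\in\mathcal{PCLSC}(E)$, $z\in E^{**}$, $f^{**}(z)<\beta<\infty$ and $\|z\|<r$. Then $z$ belongs to the weak\* closure of $\{x\in E:\|x\|\le r,\ f(x)\le\beta\}$.*

*Proof.* Let $W$ be a convex weak\* open neighborhood of $z$, and put $S:=\{x\in E\cap W:f(x)<\beta\}$. Then $S$ is convex, and $z\in\widetilde S$ by Theorem 1. If $S$ missed the open ball with center $0$ and radius $r$, some $x^*\in E^*$ of norm one would satisfy $x^*\ge r$ on $S$. This would give $\langle x^*,z\rangle\ge r>\|z\|$, which is impossible. ▌

In the next proof, we approximate $z$ separately for each function and use $(\mathcal Q)$ to make the differences between the approximations small in $K$. We then remove these differences by a convex correction, as in the open mapping theorem of Robinson [11] and Ursescu [12].

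**Theorem 5.** *Let $(f_1,\dots,f_m)$ be a family that satisfies $(\mathcal Q)$.*

(a) *If $z\in E^{**}$ and $f_i^{**}(z)<\alpha_i<\infty$ for all $i$, then $z$ belongs to the weak\* closure of*
$$\{x\in E:\ f_i(x)<\alpha_i\ \text{ for all }i\}.$$

(b) *The formulae (0.1) and (0.2) hold.*

*Proof.* (a) Choose $\beta_i$ with $f_i^{**}(z)<\beta_i<\alpha_i$, and choose $r>\max\{r_0,\|z\|,\beta_1,\dots,\beta_m\}$. Let $W$ be a convex weak\* open neighborhood of $0$ in $E^{**}$. Put

$$S_i:=\{x\in P_i:\ f_i(x)\le\beta_i,\ x\in z+W\},\qquad S:=S_1\times\dots\times S_m.$$

By Lemma 4, $z\in\widetilde{S_i}$ for every $i$. Since $L^{**}(z,\dots,z)=0$, the origin lies in the weak closure in $Y$ of the convex set $L(S)\subset U$. Hence some sequence in $L(S)$ tends to $0$ in the norm of $Y$. By Lemma 3, this sequence tends to $0$ weakly in $K$. Using convexity once more, we obtain

$$\inf_{s\in S}\|Ls\|_K=0.\tag{5.1}$$

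Fix $t\in(0,1)$ so small that $(1-t)\beta_i+tr<\alpha_i$ for all $i$, and that $W$ contains the closed ball with center $0$ and radius $2tr$. Since $U=L(P)$ is a neighborhood of $0$ in $K$, (5.1) provides $s\in S$ and $p\in P$ such that

$$(1-t)Ls+tLp=0.$$

This means that the point $x:=(1-t)s^i+tp^i$ does not depend on $i$. For every $i$,

$$f_i(x)\le(1-t)\beta_i+tr<\alpha_i.$$

Also $\|x-s^1\|\le2tr$, so $x\in z+2W$. As $W$ was arbitrary, (a) follows.

(b) Only "$\le$" has to be proved, and only at points $z$ where all the $f_i^{**}$ are finite. For any real numbers $\alpha_i>f_i^{**}(z)$, part (a) and Theorem 1 give

$$\Big(\bigvee_if_i\Big)^{**}(z)\le\max_i\alpha_i\qquad\text{and}\qquad\Big(\sum_if_i\Big)^{**}(z)\le\sum_i\alpha_i.$$

Now let $\alpha_i\downarrow f_i^{**}(z)$. ▌

The argument of [7, Theorem 12] converts this into a formula for the first conjugate, which extends [7, Theorem 2]. The point is that the closure is taken in norm, rather than in the weak\* topology.

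**Corollary 6.** *If a family satisfies $(\mathcal Q)$, then the epigraph of $(f_1\vee\dots\vee f_m)^*$ is the norm closed convex hull of $\bigcup_i\operatorname{epi}f_i^*$.*

*Proof.* Put $f:=\bigvee_if_i$. The hull in question is the epigraph of a function $\varphi\ge f^*$, so $\varphi\in\mathcal{PCLSC}(E^*)$. A continuous affine function on $E^*$ lies below $\varphi$ exactly when it lies below every $f_i^*$. Hence $\varphi^*=\bigvee_if_i^{**}$, which equals $f^{**}$ by Theorem 5. Conjugating again and applying Theorem 1 in $E^*$, we obtain $\varphi=f^*$. ▌

**Remark 7.** Every nonreflexive $E$ carries a nondegenerate pair that satisfies $(\mathcal Q)$ but not $(\mathcal{AB})$. We use the fact that a bounded set which is bounded away from $0$ and is not relatively weakly compact contains a basic sequence [1, Theorem 1.5.6].

Take $x^*\in E^*$ of norm one. The set $\{x:\|x\|\le2,\ x^*(x)\ge1\}$ has interior points, so it is not relatively weakly compact. It therefore contains a basic sequence $(b_n)$. Let $M$ be the closed span of the vectors $b_{2n}$. The only possible weak cluster point of a basic sequence is $0$, so $(b_{2n})$ has none, and $M$ is not reflexive.

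Define $R\colon\ell^2\to E$ by $Ru:=\sum_n2^{-n}u_nb_{2n-1}$. Then $R$ is compact, and $Ru\in M$ only if $u=0$. The set

$$C:=M+\{Ru:\|u\|_2\le1\}$$

is closed, convex and symmetric. The pair $(I_C,I_C)$ is nondegenerate, because $\widetilde M\not\subset E$. Its cone of differences is the range of

$$T\colon M\times\ell^2\to E,\qquad T(x,u):=x+Ru.$$

Identify $M^{**}$ with $\widetilde M$. If $T^{**}(\xi,u)=\xi+Ru=0$, then $Ru\in\widetilde M\cap E=M$, so $u=0$ and $\xi=0$. Thus $(\mathcal Q)$ holds. The range of $T$ is not closed, since otherwise the compact operator $R$ would be bounded below.

## The necessity of the qualification

The example in [7, Remark 8] uses two sequences in $c_0$ with the same weak\* limit in $\ell^\infty$. We shall also use sequences with a common weak\* cluster point outside $E$. The new difficulty is that the space and the domains are given in advance, so the functions have to be built to fit them.

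For a bounded sequence $(x_n)$ in $E$, let $H_N$ be the weak\* closed convex hull in $E^{**}$ of $\{x_n:n\ge N\}$, and let $H_\infty:=\bigcap_NH_N$. These sets are nonempty and weak\* compact. Given $d>0$, we say that $(x_n)$ is *$d$-escaping* if

$$\operatorname{dist}(w,E)\ge d\qquad\text{for all }w\in H_\infty.$$

This property passes to subsequences. We obtain such sequences from the triangular construction of James [8].

**Lemma 8.** *Let $A\subset E$ be bounded, with $\widetilde A\not\subset E$. Then there exist $d>0$ and a sequence $(a_n)$ in $A$ such that every sequence $(x_n)$ in $E$ with $\sup_n\|x_n-a_n\|\le d$ is $d$-escaping.*

*Proof.* Take $z\in\widetilde A\setminus E$ and $d>0$ with $4d<\operatorname{dist}(z,E)$. We choose $\phi_n\in E^*$ and $a_n\in A$ inductively.

Let $F$ be the span of $a_1,\dots,a_{n-1}$. Since $F$ is finite dimensional, the restriction of $z$ to $F^\perp$ has norm $\operatorname{dist}(z,F)>4d$. Choose $\phi_n\in F^\perp$ with $\|\phi_n\|\le1$ and $\langle\phi_n,z\rangle>4d$. Since $z\in\widetilde A$, we can then choose $a_n\in A$ with $\phi_j(a_n)>4d$ for all $j\le n$.

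Let $\phi$ be a weak\* cluster point of $(\phi_j)$. Then $\phi(a_n)=0$ for all $n$. The functionals $\chi_j:=(\phi_j-\phi)/2$ have norm at most one, have $0$ as a weak\* cluster point, and satisfy $\chi_j(a_n)>2d$ for $n\ge j$.

If $\sup_n\|x_n-a_n\|\le d$, then $\chi_j(x_n)>d$ for $n\ge j$. Hence $\langle\chi_j,w\rangle\ge d$ for all $w\in H_\infty$ and all $j$. For $x\in E$, it follows that

$$\|w-x\|\ge\sup_j\,[d-\chi_j(x)]\ge d.\qquad▌$$

The next lemma is the main construction. It gives a lower semicontinuous function whose small values force a point to be close to a convex series in the $x_n$. What matters is that the error lies in a small multiple of a prescribed convex set, which is much stronger than being small in norm.

**Lemma 9.** *Let $C\subset E$ be closed, bounded and convex, with $0\in C$. Let $(x_n)$ be a $d$-escaping sequence in $C$. Then there exists $k\in\mathcal{PCLSC}(E)$, $k\ge0$, with the following properties.*

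(a) *$k(x_n)=0$ for all $n$, and $\operatorname{cone}C\subset\operatorname{dom}k$.*

(b) *If $0<\varepsilon<1$ and $k(x)\le\varepsilon$, then there exist $q\in C$ and $\lambda_n\ge0$ such that*
$$x=\sum_n\lambda_nx_n+\varepsilon q\qquad\text{and}\qquad1-\varepsilon\le\sum_n\lambda_n\le1.$$

*Proof.* We first show that every $\xi\in H_1$ can be written as

$$\xi=\sum_n\theta_nx_n+\Big(1-\sum_n\theta_n\Big)w,\qquad\theta_n\ge0,\quad\sum_n\theta_n\le1,\quad w\in H_\infty.\tag{9.1}$$

Take a net of finite convex combinations of the $x_n$ that converges weak\* to $\xi$. After passing to a subnet, the coefficient of each $x_n$ converges to some $\theta_n\ge0$, and $\sum_n\theta_n\le1$. For each $N$, the compactness of $H_N$ gives $w_N\in H_N$ such that

$$\xi=\sum_{n<N}\theta_nx_n+\Big(1-\sum_{n<N}\theta_n\Big)w_N.$$

Any weak\* cluster point $w$ of $(w_N)$ belongs to $H_\infty$ and satisfies (9.1).

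Now let $r:=\sup_{x\in C}\|x\|$ and $c:=1+r/d$. For $x\in E$, define

$$k(x):=c\,\inf\big\{1-\sigma+t:\ 0\le\sigma\le1,\ t\ge0,\ x\in\sigma H_1+t\widetilde C\big\},\tag{9.2}$$

with $\inf\emptyset=\infty$. Then $k\ge0$, and $k$ is convex because $H_1$ and $\widetilde C$ are convex.

For each $\rho\ge0$, the set of all

$$(\sigma,t,\xi,\pi)\in[0,1]\times[0,\infty)\times H_1\times\widetilde C\qquad\text{with}\qquad1-\sigma+t\le\rho$$

is compact when $H_1$ and $\widetilde C$ carry the weak\* topology. The map $(\sigma,t,\xi,\pi)\mapsto\sigma\xi+t\pi$ is weak\* continuous. Consequently, the infimum in (9.2) is attained when it is finite, and each sublevel set of $k$ is the intersection of $E$ with a weak\* compact set. So $k$ is lower semicontinuous.

Taking $(\sigma,t)=(1,0)$ gives $k(x_n)=0$. Taking $\sigma=0$ gives $k\le c(1+t)$ on $tC$. This proves (a).

To prove (b), write $x=\sigma\xi+t\pi$ with $\xi\in H_1$, $\pi\in\widetilde C$ and $c(1-\sigma+t)\le\varepsilon$. Decompose $\xi$ as in (9.1), and put $\lambda_n:=\sigma\theta_n$ and $\mu:=\sigma-\sum_n\lambda_n\ge0$. Then

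$$e:=x-\sum_n\lambda_nx_n=\mu w+t\pi.$$

Since $e\in E$ and $\operatorname{dist}(w,E)\ge d$, we have

$$\mu d\le\|\mu w-e\|=t\|\pi\|\le tr.$$

Thus $\mu\le(c-1)t$, and so

$$\mu+t\le ct\le\varepsilon\qquad\text{and}\qquad0\le1-\sum_n\lambda_n=1-\sigma+\mu\le\varepsilon.$$

Finally, $w$, $\pi$ and $0$ all belong to the convex set $\widetilde C$. Hence $q:=e/\varepsilon$ belongs to $\widetilde C\cap E=C$. ▌

**Theorem 10.** *Let $(f_1,\dots,f_m)$ be a nondegenerate family. Let $\mathcal F$ be the set of families $(h_1,\dots,h_m)$ with $\operatorname{dom}h_i=\operatorname{dom}f_i$ for all $i$. The following are equivalent.*

(a) *$(\mathcal Q)$ holds.*

(b) *Every member of $\mathcal F$ satisfies (0.1).*

(c) *Every member of $\mathcal F$ satisfies (0.2).*

(d) *If $(h_1,\dots,h_m)\in\mathcal F$, each $h_i$ is nonnegative, and the $h_i^{**}$ have a common zero in $E^{**}$, then there exists $y\in E$ such that $h_i(y)<1$ for all $i$.*

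*Proof.* By Theorem 5, (a) implies (b) and (c). Suppose that (d) fails for a family $(h_1,\dots,h_m)$ and a common zero $z$. Then $\sum_ih_i\ge\bigvee_ih_i\ge1$ on $E$. At $z$, the left sides of (0.1) and (0.2) for this family are at least $1$, while the right sides are $0$. So each of (b) and (c) implies (d).

We now assume (d) and prove (a) in four steps. As before, we may suppose that $0\in\bigcap_i\operatorname{dom}f_i$.

*Step 1. The sets $P_i$ have a common escaping sequence.* Choose $z\in E^{**}\setminus E$ at which all the $f_i^{**}$ are finite. Fix $r$ with

$$r-1>\max\{r_0,\|z\|,f_1^{**}(z),\dots,f_m^{**}(z)\},$$

and put $P_i:=P_i(r)$ and $A:=\bigcap_iP_i$. We claim that $z\in\widetilde A$.

If not, there is a weak\* continuous affine function $\ell$ on $E^{**}$ with $\ell\ge1$ on $A$ and $\ell(z)<0$. Define

$$h_i(x):=\max\{0,\ f_i(x)-r+1,\ \|x\|-r+1,\ \ell(x)\}\qquad(x\in E).$$

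Then $(h_1,\dots,h_m)\in\mathcal F$. The function $h_i$ vanishes on $P_i(r-1)\cap\{\ell<0\}$, and by Lemma 4 the weak\* closure of this set contains $z$. So $h_i^{**}(z)=0$. However, $\bigvee_ih_i\ge1$ on $A$ by the choice of $\ell$, and $\bigvee_ih_i>1$ outside $A$ by the definition of $A$. This contradicts (d) and proves the claim.

Let $(a_n)$ and $d$ be given by Lemma 8 for this set $A$. Fix $s\in(0,1)$ with $2rs\le d$.

*Step 2. Asymptotic agreement yields exact agreement.* Let $p_n=(p_n^1,\dots,p_n^m)\in P$ satisfy $Lp_n\to0$ in $Y$, and put

$$x_n^i:=(1-s)a_n+sp_n^i\in P_i.\tag{10.1}$$

Let $N\subset\mathbb N$ be infinite and let $0<\varepsilon<1$. We claim that there exist $y\in E$, $q^i\in P_i$ and $\lambda_n^i\ge0$ such that, for every $i$,

$$y=\sum_{n\in N}\lambda_n^ix_n^i+\varepsilon q^i\qquad\text{and}\qquad1-\varepsilon\le\sum_{n\in N}\lambda_n^i\le1.\tag{10.2}$$

Since $\|x_n^i-a_n\|\le2rs\le d$, each sequence $(x_n^i)_{n\in N}$ is $d$-escaping. Apply Lemma 9 to this sequence and the set $P_i$ to obtain a function $k_i$, and put

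$$h_i:=(k_i/\varepsilon)\vee(f_i-r).$$

By Lemmas 2(a) and 9(a), $\operatorname{dom}h_i=\operatorname{dom}f_i$. Also $h_i\ge0$, and $h_i(x_n^i)=0$ for $n\in N$.

Because $\|x_n^i-x_n^m\|\to0$, any weak\* cluster point of $(x_n^m)_{n\in N}$ in $E^{**}$ is a weak\* cluster point of all $m$ sequences. It is therefore a common zero of the $h_i^{**}$. By (d), there exists $y\in E$ with $k_i(y)<\varepsilon$ for all $i$. Lemma 9(b) now gives (10.2).

*Step 3. $K$ is a subspace.* Let $v\in P$. Apply Step 2 with $p_n:=v/n$, $N:=\mathbb N=\{1,2,\dots\}$ and $\varepsilon:=1/2$. The numbers $\tau_i:=s\sum_n\lambda_n^i/n$ are strictly positive, and so is $\tau:=\min_i\tau_i$. By (10.1) and (10.2),

$$y-\tau v^i=(1-s)\sum_n\lambda_n^ia_n+(\tau_i-\tau)v^i+\tfrac12q^i.$$

Each of the three terms on the right belongs to the convex cone $\operatorname{cone}P_i$. Since $L(y,\dots,y)=0$, Lemma 2(a) gives $-\tau Lv\in K$. Thus $-U\subset K$, and the convex cone $K=\operatorname{cone}U$ is a subspace.

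*Step 4. $(\mathcal Q)$ holds.* Suppose not. By Lemma 3, after passing to a subsequence and rescaling a functional, we obtain $\psi\in K^*$ and $p_n\in P$ such that

$$Lp_n\to0\ \text{ in }Y\qquad\text{and}\qquad\psi(Lp_n)\ge1\ \text{ for all }n.$$

Define $x_n^i$ by (10.1). For $x\in E$, let $L_ix$ be the image under $L$ of the vector with $x$ in place $i$ and zeros elsewhere. Then $\sum_iL_i=0$ and $L_i(P_i)\subset U$. Put $M:=\sup_U|\psi|$, which is finite by Lemma 2(b). We have

$$|\psi(L_ix_n^i)|\le M\qquad\text{and}\qquad\sum_i\psi(L_ix_n^i)=s\,\psi(Lp_n)\ge s.$$

Pass to a subsequence along which each $\psi(L_ix_n^i)$ converges, and subtract $s/(2m)$ from each limit. This gives an infinite set $N$ and real numbers $b_i$ such that

$$\psi(L_ix_n^i)\ge b_i\quad(n\in N,\ 1\le i\le m)\qquad\text{and}\qquad\sum_ib_i\ge s/2.\tag{10.3}$$

Apply Step 2 with this $N$ and an arbitrary $\varepsilon\in(0,1)$. The series $\sum_{n\in N}\lambda_n^iL_ix_n^i$ converges absolutely in the Banach space $K$, and its sum there agrees with its sum in $Y$. Hence $L_iy\in K$, and (10.2) and (10.3) give

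$$\psi(L_iy)=\sum_{n\in N}\lambda_n^i\,\psi(L_ix_n^i)+\varepsilon\,\psi(L_iq^i)\ge b_i-\varepsilon(|b_i|+M).$$

Summing over $i$ and using $\sum_iL_iy=0$, we obtain

$$0\ge\frac s2-\varepsilon\sum_i(|b_i|+M).$$

Since $s$, $M$ and the $b_i$ do not depend on $\varepsilon$, this is false for small $\varepsilon$. This contradiction proves (a). ▌

**Corollary 11.** *Let $C_1,\dots,C_m$ be the domains of some family. Call them* universal *if (0.1) holds for every family with these domains.*

(a) *They are universal if, and only if, either $(\mathcal Q)$ holds or every family with these domains is degenerate.*

(b) *If each $C_i$ is closed, they are universal if, and only if, either $(\mathcal Q)$ holds or $\widetilde{C_1}\cap\dots\cap\widetilde{C_m}\subset E$.*

(c) *If $\bigcap_iC_i$ contains a closed bounded convex set that is not weakly compact, they are universal if, and only if, $(\mathcal Q)$ holds.*

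*The same statements hold with (0.2) in place of (0.1).*

*Proof.* (a) This follows from Theorems 5 and 10, since degenerate families satisfy both formulae.

(b) By Theorem 1, $\operatorname{dom}f_i^{**}\subset\widetilde{C_i}$ whenever $\operatorname{dom}f_i=C_i$, with equality for $f_i=I_{C_i}$. Now apply (a).

(c) Let $A$ be such a set, and let $(f_1,\dots,f_m)$ be any family with the given domains. By Baire's theorem, $\bigvee_if_i$ is bounded above on a nonempty relatively open subset of $A$. It is therefore bounded above on $a+t(A-a)$ for some $a\in A$ and $t\in(0,1)$. This closed bounded convex set is not weakly compact, so its weak\* closure contains a point outside $E$. All the $f_i^{**}$ are finite at that point. Thus the family is nondegenerate, and (a) applies. ▌

If $m=2$ and $K$ is closed, then $(\mathcal Q)$ is the same as $(\mathcal{AB})$. For example, (c) shows that in every nonreflexive space, (0.1) fails for some pair whose domains are two opposite closed half-spaces with the same boundary.

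**Remark 12.** Let $E=c_0$, with unit vectors $e_n$, and let $m=2$. For $p\in\{1,2\}$, put

$$v_p(x):=\sup\Big\{\Big(\sum_{j=1}^{l-1}|x_{n_j}-x_{n_{j+1}}|^p\Big)^{1/p}:\ l\ge2,\ n_1<\dots<n_l\Big\}$$

and $D_p:=\{x\in c_0:v_p(x)\le1\}$. The set $D_p$ is closed, bounded, convex and symmetric. It contains all the vectors $e_1+\dots+e_n$, so it is not weakly compact.

If both domains equal $D_p$, then $K=\{x\in c_0:v_p(x)<\infty\}$, and $v_p$ is an admissible norm on it. This is a proper dense subspace of $c_0$, so $(\mathcal{AB})$ fails for both values of $p$.

For $p=2$, $K$ is the James space, in which $(e_n)$ is a shrinking basis [1, Section 3.4]. That is, the coordinate functionals span a norm dense subspace of $K^*$. By Lemma 3, $(\mathcal Q)$ holds. Hence

$$(f\vee g)^{**}=f^{**}\vee g^{**}\quad\text{on }\ell^\infty$$

for *all* $f,g\in\mathcal{PCLSC}(c_0)$ with domain $D_2$.

For $p=1$, the functional $\psi(x):=\sum_j(x_{2j}-x_{2j+1})$ belongs to $K^*$, and $\psi(e_{2n})=1$ for all $n$. The sequence $(e_{2n})$ is bounded in $K$ and weakly null in $c_0$, so $\psi$ is not in the norm closure of $J^*(E^*)$. Thus $(\mathcal Q)$ fails. By Corollary 11(c), the formula fails for some $f,g\in\mathcal{PCLSC}(c_0)$ with domain $D_1$.

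**Remark 13.** Unlike $(\mathcal{AB})$, the condition $(\mathcal Q)$ does not give exact formulae for first conjugates. Take $p=2$ in Remark 12, and give $K$ the norm $v_2$. Since $J$ is not bounded below, $J^*$ is not surjective, so we can choose $\psi\in K^*\setminus J^*(E^*)$.

By Lemma 3(b), $\psi$ is a uniform limit on $D_2$ of elements of $E^*$. Let $f:=\psi$ and $g:=-\psi$ on $D_2$, and let both functions equal $\infty$ elsewhere. Then $f,g\in\mathcal{PCLSC}(c_0)$ and

$$(f\vee g)^*(0)=(f+g)^*(0)=0.$$

On the other hand, for every $x^*\in E^*$,

$$f^*(x^*)=g^*(-x^*)=\|J^*x^*-\psi\|_{K^*}>0,$$

and the infimum of these numbers is $0$. So the inf-convolution of $f^*$ and $g^*$ is not attained at $0$. Moreover, each of the sets

$$\operatorname{epi}f^*+\operatorname{epi}g^*\qquad\text{and}\qquad\operatorname{co}(\operatorname{epi}f^*\cup\operatorname{epi}g^*)$$

omits $(0,0)$ but has it in its norm closure. Neither set is therefore closed, even in norm. Nevertheless, this nondegenerate pair satisfies (0.1) and (0.2), by Theorem 5.
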